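\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\AAA}{\mathsf{A}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{The resolution limit of weighted Group Lasso\\ in a spherical EEG model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well weighted Group Lasso can separate current dipoles in a volume, and we construct a weighting operator of optimal order. The sources lie in the unit ball, and the data are the noise-free multipole components of the scalp potential up to a large degree $L$. The true dipoles are kept outside a central ball of fixed, arbitrarily small radius $a$. If $c<\pi\sqrt{1-a^2}$, then no continuous choice of group weights recovers all pairs of tangential dipoles at distance $c/\sqrt{L\log L}$. If $c>\pi$, then an explicit filter applied to the pseudoinverse recovers all pairs at least that far apart, provided that their moments stay away from the radial direction. With a larger constant, the same filter recovers any number of dipoles with arbitrary moments. The truncated pseudoinverse itself fails on pairs at distance $2/5$, for every $L$. We also show that, regardless of the electrodes, resolution $\delta$ forces the weights to vary by a factor exponential in $1/(\delta^2\log(1/\delta))$.
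\end{abstract}

\section{Introduction}

In electroencephalography (EEG), the potential $\phi$ in the head $\Omega$ is linked to the primary current $\mu$ by
\begin{equation}\label{eq:forward}
\nabla\cdot(\sigma\nabla\phi)=\nabla\cdot\mu \quad\mbox{in }\Omega,\qquad (\sigma\nabla\phi)\cdot n=0\quad\mbox{on }\partial\Omega,
\end{equation}
where $\sigma$ is the conductivity. Focal activity is described by a sum of dipoles $\mu=\sum_j q_j\delta_{y_j}$, with positions $y_j$ and moments $q_j\in\R^3$. Measuring $\phi$ on the scalp gives a linear equation $\AAA\mu=\bb$ with a large null space.

Unweighted sparsity penalties pull the reconstruction towards the electrodes, and component-wise penalties favor the coordinate directions. Elvetun, Nielsen and Sudheer \cite{ENSgroup} counter both effects with the penalty
\begin{equation}\label{eq:ENS}
\sum_j\|\BB\AAA(q_j\delta_{y_j})\|,
\end{equation}
where the matrix $\BB$ is chosen by the user. They prove that a single dipole is recovered for essentially every $\BB$. For several dipoles they need the columns of $(\BB\AAA)^T\BB\AAA$ belonging to different sources to have disjoint supports. In their experiments the truncated pseudoinverse $\BB=\AAA_k^\dagger$ clearly outperforms $\BB=\II$, although the theory does not distinguish between the two. How $\BB$ should be designed is posed as an open question in \cite{ENSweight}.

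We study this question with resolution as the criterion: how close may the dipoles be if all of them are to be recovered exactly? The source region is the unit ball, and the $m=L(L+2)$ channels are the multipole components of degrees $1,\dots,L$. For exact data, large $L$ and true dipoles in a shell $a\le|x|\le1$, we prove the following.
\begin{itemize}
\item For every $\BB$, and more generally for every continuous position-dependent seminorm on the moments, some pair of tangential dipoles at distance $(\pi\sqrt{1-a^2}-o(1))/\sqrt{L\log L}$ is not recovered (Theorem \ref{thm:limit}).
\item One explicit $\BB$ recovers all pairs at distance at least $(\pi+o(1))/\sqrt{L\log L}$ whose moments stay away from the radial direction. With $\pi$ replaced by a constant depending on $a$, it recovers any number of dipoles with any moments (Theorem \ref{thm:optimal}).
\end{itemize}
The best possible resolution is therefore of order $m^{-1/4}(\log m)^{-1/2}$, and the two constants for pairs agree as $a\to0$. By comparison, the resolution of the truncated pseudoinverse does not tend to zero (Proposition \ref{prop:pinv}). The improvement requires weights of exponentially large range, and Theorem \ref{thm:range} shows that no arrangement of electrodes removes this requirement.

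\section{Theoretical background}

\subsection{Group Lasso and separation conditions}

The Group Lasso is due to Yuan and Lin \cite{YL}, and \eqref{eq:ENS} with $\BB=\II$ is the standardized version of Simon and Tibshirani \cite{ST}. Cand\`es and Fernandez-Granda \cite{CFG} proved exact recovery of separated point sources from low-pass Fourier data. They built a dual certificate from peaked kernels and small corrections, and we follow this scheme. Some separation is necessary for signed sources \cite{DP,FD}. For sources on a sphere, and spherical harmonics up to degree $L$, a separation of order $1/L$ suffices \cite{BDF,FSV}. General criteria are given in \cite{PKP,BLPF}, the latter with EEG among its applications. These criteria assume that the correlation kernel of a given operator is well localized. They do not optimize over the weights.

\subsection{Application to EEG source localization}

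Group penalties are well established in source imaging \cite{Haufe,Gramfort}, as is depth weighting \cite{Lin,LK}. Weights derived from the pseudoinverse are analyzed for scalar sources in \cite{EN}. Baratchart et al.\ \cite{BVHNS} prove that unweighted total variation minimization recovers dipoles from complete exterior data when the admissible region is slender, which excludes solid bodies; see also \cite{BHV}. We know of no earlier result that determines the best resolution over all weights in a volume.

The limit found here is a property of the method. Indeed, the algebraic approach of El Badia and Ha-Duong \cite{EH} identifies two dipoles, however close, from boundedly many multipole moments.

Our proofs use two classical tools. One is Bernstein's inequality for differences of functions of exponential type \cite[Ch.~11]{Boas}, which we localize. The other is Whittaker's integral representation of harmonic functions \cite[Ch.~18]{WW}. Gaussian weights as a source of peak functions are familiar from interpolation in Fock spaces \cite{Seip}.

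\section{Analysis}

We use the following notation.
\begin{itemize}
\item $D$ is the closed unit ball of $\R^3$, and $D_a=\{a\le|x|\le1\}$ for $0<a<1$. The conductivity is a constant scalar in a neighborhood of $D$. A source is a finite $\R^3$-valued measure on $D$.
\item The $u_{l,i}$, $1\le i\le2l+1$, are real homogeneous harmonic polynomials of degree $l$ such that the $\sqrt l\,u_{l,i}$ are orthonormal for the normalized measure on the unit sphere. The moments of $\mu$ are
\[
\MM_l\mu=\Big(\int\nabla u_{l,i}\cdot d\mu\Big)_i,\qquad \MM\mu=(\MM_1\mu,\dots,\MM_L\mu)\in\R^m .
\]
\item $\AAA=\diag(d_l)\MM$ with $d_l\neq0$. We put $\CC=\BB\AAA$ and define the $3$-column matrix $\CC_x$ by $\CC_xq=\CC(q\delta_x)$.
\item A \emph{weighting} is a continuous function $N$ on $D\times\R^3$ such that every $N(x,\cdot)$ is a seminorm. Its penalty is $R_N(\mu)=\int N(x,d\mu/d|\mu|)\,d|\mu|$. The choice $N(x,q)=\|\CC_xq\|$ gives \eqref{eq:ENS}.
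\end{itemize}
In a head made of concentric shells, separation of variables shows that $\AAA\mu$ lists the spherical harmonic coefficients of the scalp potential, for suitable $d_l$. In a homogeneous head of any shape, Green's formula yields $\MM\mu$ from the scalp potential, so our results apply there too.

We say that $N$ \emph{recovers} $\mu^*$ if $\mu^*$ is the unique solution of the group pursuit problem
\begin{equation}\label{eq:pursuit}
\min_\mu R_N(\mu)\quad\mbox{subject to}\quad \MM\mu=\MM\mu^* .
\end{equation}
We allow $L=\infty$, meaning that all moments are prescribed. A source whose moments all vanish generates no potential outside $D$. Hence recovery from any set of electrodes, in any head as above, implies recovery with $L=\infty$.

Below, $K$ and $k_0$ denote positive constants that may change from line to line. They depend only on $a$ and on other parameters declared to be fixed.

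\subsection{A limit for every weighting}

By a \emph{$\delta$-pair} we mean a rotation of
\[
\mu_t=e_1\delta_{(t+\delta/2)e_3}-e_1\delta_{(t-\delta/2)e_3},\qquad a<t-\delta/2<t+\delta/2<1 .
\]
It consists of two opposite tangential dipoles, one directly beneath the other.

\begin{theorem}[Resolution limit]\label{thm:limit}
Let $0<a<1$ and $0<c<\pi\sqrt{1-a^2}$. If $L\ge L_0(a,c)$ is finite, then no weighting recovers all $\delta$-pairs with $\delta=c/\sqrt{L\log L}$.
\end{theorem}

\begin{theorem}[Range of the weights]\label{thm:range}
Let $0<a<1$, and suppose that $N$ recovers all $\delta$-pairs with $L=\infty$. Let $\varrho(N)\in[1,\infty]$ be the ratio of the largest to the smallest value of $N(x,q)$ for $x\in D_a$, $|q|=1$. Then, as $\delta\to0$ and uniformly in $N$,
\[
\log\varrho(N)\ge\frac{\pi^2}{4}\cdot\frac{1-a^2+2a^2\log a-o(1)}{\delta^2\log(1/\delta)} .
\]
\end{theorem}

Note that $1-a^2+2a^2\log a>0$. We first reduce both theorems to a scalar problem with a radial weight.

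\begin{lemma}\label{lem:scalar}
Let $\delta<(1-a)/2$, and suppose that $N$ recovers all $\delta$-pairs for some $L\le\infty$. Let $\bar N(x,q)$ be the mean of $N(Ox,Oq)$ over $O\in SO(3)$, and put $W(r)=r\bar N(re_3,e_1)$. For every admissible $t$ there is a harmonic function $h$ on the open ball with
\begin{equation}\label{eq:h}
|h(x)|\le W(|x|),\qquad h\big((t\pm\delta/2)e_3\big)=\pm W(t\pm\delta/2).
\end{equation}
The function $W$ is positive and nondecreasing on $(a,1)$. If $L<\infty$, then
\begin{equation}\label{eq:growth}
W(r')\le(L+1)(r'/r)^L\,W(r),\qquad a<r<r'<1 .
\end{equation}
\end{lemma}

\begin{proof}
The null space of $\MM$ is rotation invariant. Thus $\mu_t$ solves \eqref{eq:pursuit} for every rotated copy of $N$, and hence for $\bar N$. Apply the Hahn--Banach theorem to the seminorm $\mu\mapsto\inf\{R_{\bar N}(\mu+\nu):\MM\nu=0\}$. We obtain a linear functional $\lambda$ that vanishes on the null space and satisfies $|\lambda|\le R_{\bar N}$ and $\lambda(\mu_t)=R_{\bar N}(\mu_t)$. Put
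\[
h(x)=\lambda\big((e_2\times x)\delta_x\big).
\]
The vector $e_2\times x$ is orthogonal to $x$, has length at most $|x|$, and equals $re_1$ at $re_3$. This gives \eqref{eq:h}.

If $u$ is harmonic, so is $(e_2\times x)\cdot\nabla u$. Therefore $(e_2\times x)\delta_x$ has the same moments as the measure with density $P(x,y)\,e_2\times y$ on the unit sphere, where $P$ is the Poisson kernel. Since $\lambda$ is bounded, $h$ is harmonic.

Every $r\in(a,1)$ is of the form $t\pm\delta/2$, so $W$ is nondecreasing by \eqref{eq:h} and the maximum principle. If $W(r)=0$, a closed current loop on the sphere of radius $r$ has zero moments and zero penalty, which contradicts uniqueness. Finally, let $L<\infty$. Then $\lambda$ factors through $\MM$, and $h$ is a harmonic polynomial of degree at most $L$. Its maximum on the sphere of radius $r'$ is at most $L+1$ times its root mean square there, which is at most $(r'/r)^L$ times its root mean square at radius $r$. This proves \eqref{eq:growth}.
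\end{proof}

The next lemma says that $\log W$ must be at least as convex in $\log r$ as $\tau r^2/2$.

\begin{lemma}\label{lem:three}
Fix $a<r_1<r<r_2<1$, $0<\kappa<\pi$ and $b\in\R$. Let $\delta=\kappa/\sqrt{\tau\log\tau}$, let $W$ be as in Lemma \ref{lem:scalar}, and put $F=W/E$ with $E(z)=z^{b\tau}e^{\tau z^2/2}$. Then, as $\tau\to\infty$ and uniformly in $W$,
\[
\log F(r)\le\max\{\log F(r_1),\log F(r_2)\}+O(\tau^{3/4}).
\]
\end{lemma}

\begin{proof}
There are three steps. We continue $h$ from the axis to the complex plane, apply an interpolation formula, and integrate over the depth.

\emph{Step 1.} Let $h$ satisfy \eqref{eq:h}. The function $f(z)=h(ze_3)$ extends holomorphically to the unit disc by Poisson's formula: for $|z|<R<1$ and $v=z/R$,
\[
f(z)=\frac12\int_0^\pi\frac{(1-v^2)\,\bar h(R,\vartheta)\sin\vartheta}{(1-ve^{i\vartheta})^{3/2}(1-ve^{-i\vartheta})^{3/2}}\,d\vartheta .
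\]
Here $\bar h(R,\vartheta)$ is the mean of $h$ at radius $R$ and polar angle $\vartheta$. Take $|z|\ge a$, $s=|\arg z|\le1$ and $R=|z|+1/\tau<1$. Then $|1-v^2|\le K(\tau^{-1}+s)$, and the two factors $|1-ve^{\pm i\vartheta}|$ are, in some order, at least $k_0(\tau^{-1}+|\vartheta-s|)$ and $k_0(\tau^{-1}+\vartheta+s)$. Consequently,
\[
\frac{|f(z)|}{W(R)}\le K(\tau^{-1}+s)^{1/2}\int_0^\pi\frac{d\vartheta}{(\tau^{-1}+|\vartheta-s|)^{3/2}}\le K(1+\tau s)^{1/2}.
\]
We have $|E(z)|=E(|z|)e^{-\tau(\im z)^2}$ and $E(R)\le KE(|z|)$. Hence $g=f/E$ satisfies
\begin{equation}\label{eq:complex}
|g(z)|\le K(1+\tau|\im z|)^{1/2}e^{\tau(\im z)^2}F(|z|+1/\tau).
\end{equation}
On the real axis, $|g|\le F$ and $g(t\pm\delta/2)=\pm F(t\pm\delta/2)$.

\emph{Step 2.} Fix $\theta>1$ with $\theta\kappa<\pi$. Put $\Lambda=\theta\sqrt{\tau\log\tau}$, $\ell=\tau^{-1/4}$ and $Y=\Lambda/(2\tau)$, and choose a multiple $X$ of $\pi/\Lambda$ in $[\ell/2,\ell]$. Let $\Gamma$ be the boundary of the rectangle $|\re w|\le X$, $|\im w|\le Y$. The function
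\[
k(w)=\frac{\delta\cos(\Lambda\delta/2)}{(w^2-\delta^2/4)\cos\Lambda w}
\]
has residues $\pm1$ at $\pm\delta/2$. Let $c_n$ be the modulus of its residue at $w_n=(n+\frac12)\pi/\Lambda$. Since $\Lambda\delta=\theta\kappa$, the partial fraction expansion of the tangent gives
\[
\sum_{n\in\mathbb Z}c_n=\sum_{n\in\mathbb Z}\frac{\theta\kappa\cos(\theta\kappa/2)}{(n+\frac12)^2\pi^2-(\theta\kappa/2)^2}=2\sin(\theta\kappa/2)<2 .
\]
The residue theorem for $k(w)g(t+w)$, together with \eqref{eq:complex}, yields
\begin{equation}\label{eq:residue}
\begin{split}
F(t+\delta/2)+F(t-\delta/2)\le{}&\sum_{|w_n|<X}c_nF(t+w_n)\\
&+\int_\Gamma\epsilon(w)\,F(|t+w|+1/\tau)\,|dw|,
\end{split}
\end{equation}
where $\epsilon(w)=K\delta|w|^{-2}\Lambda^{1/2}e^{\tau(\im w)^2-\Lambda|\im w|}$. We used that $|w|\ge\delta$ and $|\cos\Lambda w|\ge e^{\Lambda|\im w|}/4$ on $\Gamma$. The integral of $\epsilon$ over the horizontal sides is at most
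\[
K(\delta/Y)\Lambda^{1/2}e^{-\Lambda^2/(4\tau)}=\tau^{(1-\theta^2)/4+o(1)} .
\]
On the vertical sides the exponential is at most $e^{-\Lambda|\im w|/2}$, so they contribute at most $K\delta X^{-2}\Lambda^{-1/2}=\tau^{-1/4+o(1)}$. Thus $\int_\Gamma\epsilon\,|dw|=o(1)$.

\emph{Step 3.} Inequality \eqref{eq:residue} no longer involves $h$, and we integrate it over $t\in[r_1-\ell,r_2-2\ell]$. All arguments of $F$ lie in $I=[r_1-3\ell,r_2]$, and $\partial_t|t+w|\ge1/2$. We get
\[
2\int_{r_1}^{r_2-3\ell}F\le\big(2\sin(\theta\kappa/2)+o(1)\big)\int_IF .
\]
Therefore $\int_IF$ is at most $K$ times the integral of $F$ over the two intervals $[r_j-3\ell,r_j]$. Since $W$ is nondecreasing, $F\le e^{K\tau\ell}F(r_j)$ on these intervals, while $F\ge e^{-K\tau\ell}F(r)$ on $[r,r+\ell]$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:limit} and \ref{thm:range}]
Consider a sequence of weightings that recover all $\delta$-pairs, with $\delta\to0$. Fix $\kappa<\pi$ and define $\tau$ by $\delta=\kappa/\sqrt{\tau\log\tau}$. Suppose that the nondecreasing functions $\tau^{-1}\log W(e^s)$ have uniformly bounded oscillation on $(\log a,0)$. By Helly's theorem, after subtracting constants, a subsequence converges pointwise to a nondecreasing function $\Phi$.

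Lemma \ref{lem:three} holds for every $b$, so $\Phi(s)-e^{2s}/2$ is convex. Its right derivative is nondecreasing and at least $-e^{2s}$ at every $s$, hence at least $-a^2$. That is,
\begin{equation}\label{eq:slope}
\Phi'(s)\ge e^{2s}-a^2,\qquad\log a<s<0 .
\end{equation}

If Theorem \ref{thm:limit} fails along a sequence $L\to\infty$, choose $\kappa$ with $c^2/\kappa^2<1-a^2$. Then $L/\tau\to c^2/\kappa^2$. By \eqref{eq:growth} the oscillation is bounded and $\Phi'\le c^2/\kappa^2$. This contradicts \eqref{eq:slope} near $s=0$.

For Theorem \ref{thm:range}, the oscillation of $\log W$ is at most $\log(\varrho(N)/a)$. Along any subsequence on which $\tau^{-1}\log\varrho(N)$ is bounded, we may thus integrate \eqref{eq:slope}. This gives
\[
\liminf\tau^{-1}\log\varrho(N)\ge\tfrac12(1-a^2)+a^2\log a .
\]
Now use $\tau\sim\kappa^2/(2\delta^2\log(1/\delta))$ and let $\kappa\to\pi$.
\end{proof}

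\subsection{Group pursuit with the Poisson filter}

Let $\BB=\diag(\beta_l/d_l)$, so that $\CC=\diag(\beta_l)\MM$. The pseudoinverse corresponds to $\beta_l=1$; see Section \ref{sec:compare}. We propose instead
\begin{equation}\label{eq:filter}
\beta_l^2=\frac{\tau^{l-1}}{l!\,(2l+1)},\qquad\tau=L-L^{7/8}.
\end{equation}
We call this the Poisson filter, because it distributes the energy of a dipole at $x$ over the degrees approximately by a Poisson law with mean $\tau|x|^2$.

\begin{theorem}[Recovery at the resolution limit]\label{thm:optimal}
Let $0<a<1$, let $N(x,q)=\|\CC_xq\|$ with the filter \eqref{eq:filter}, and let $\mu^*=\sum_{j=1}^nq_j\delta_{y_j}$ with $y_j\in D_a$ and $q_j\ne0$.
\begin{enumerate}
\item[(i)] There is a constant $c(a)$ such that, for $L\ge L_0(a)$, $N$ recovers $\mu^*$ whenever $|y_i-y_j|\ge c(a)/\sqrt{L\log L}$ for all $i\neq j$.
\item[(ii)] Let $n=2$ and $c>\pi$, and suppose that the component of each $q_j$ orthogonal to $y_j$ has length at least $a|q_j|$. For $L\ge L_0(a,c)$, $N$ recovers $\mu^*$ whenever $|y_1-y_2|\ge c/\sqrt{L\log L}$.
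\end{enumerate}
\end{theorem}

The $\delta$-pairs satisfy the orientation condition in (ii). By Theorem \ref{thm:limit}, no weighting can thus improve the constant in (ii) by more than the factor $\sqrt{1-a^2}$. For the order of magnitude, the central ball need not be excluded.

\begin{corollary}\label{cor:ball}
Let $\delta(L)$ be the infimum of those $\delta$ for which some $\BB$ recovers all finite sums of dipoles in $D$ with mutual distances at least $\delta$. For large $L$, $\delta(L)\sqrt{L\log L}$ lies between two positive absolute constants.
\end{corollary}

\begin{proof}
Theorem \ref{thm:limit} gives the lower bound. For the upper bound, apply Theorem \ref{thm:optimal}(i) with $a=1/3$ to a ball of radius $3$ whose center is at distance $2$ from the origin. Its shell contains $D$, and its moments are obtained from $\MM\mu$ by an invertible matrix.
\end{proof}

We turn to the proof of Theorem \ref{thm:optimal}. Let $\GG(x)=(\CC_x^T\CC_x)^{1/2}$ and $\Sm(x)=e^{\tau|x|^2/2}\GG(x)^{-1}$. Let $V$ be the space of fields $v=e^{-\tau|x|^2/2}\nabla u$, where $u$ is a real harmonic polynomial of degree at most $L$. We seek $v\in V$ such that $\eta=\Sm v$ satisfies
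\begin{equation}\label{eq:certificate}
\eta(y_j)=p_j:=\frac{\GG(y_j)q_j}{|\GG(y_j)q_j|},\qquad|\eta|<1\ \mbox{ on }D\setminus\{y_1,\dots,y_n\}.
\end{equation}
Since $\nabla u\cdot q=\eta\cdot\GG q$, every feasible $\mu$ then has $R_N(\mu)\ge\int\nabla u\cdot d\mu=R_N(\mu^*)$, with equality only if $\mu$ is supported on the $y_j$. Our construction will also show that fields in $V$ take arbitrary values at the $y_j$. Equality therefore forces $\mu=\mu^*$.

\paragraph{Local coordinates.}
Fix $0<\theta<1$ and put $\Lambda=\theta\sqrt{\tau\log\tau}$. Given $y\in D_a$, choose an orthonormal frame with $y=\rho e_3$, write $x=(x',x_3)$, and define the \emph{scaled coordinates at $y$} by
\[
\xi=(X,T)=\big(\tau\rho x',\ \Lambda(x_3-\rho)\big).
\]
For $\omega=(\cos\varphi,\sin\varphi)$ let
\[
\zeta=(i\omega,1),\qquad s=\omega\cdot x',\qquad z=\zeta\cdot x=x_3+is,
\]
and let $\langle\cdot\rangle$ denote the mean over $\omega$. Note that $|z|\le|x|$. Since $\zeta\cdot\zeta=0$, the field $\re(\zeta Q(z))$ is the gradient of a harmonic polynomial of degree at most $L$ whenever $Q$ is a polynomial of degree less than $L$.

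Write $[Q]$ for the Taylor polynomial of degree $L-1$ of an entire function $Q$. If $|Q(z)|\le Ke^{\tau|z|^2/2+\Lambda|z|}$, then for large $L$
\begin{equation}\label{eq:truncate}
|Q(z)-[Q](z)|\le e^{\tau|z|^2/2}e^{-L^{3/4}/5},\qquad|z|\le1+2L^{-1/4}.
\end{equation}
Indeed, Cauchy's estimates on the circle of radius $(1+\varepsilon)|z|$, with $\varepsilon=L^{-1/8}/2$, bound the left side by $K\varepsilon^{-1}e^{\tau|z|^2/2}$ times the exponential of
\[
\tau|z|^2(\varepsilon+\varepsilon^2/2)-L(\varepsilon-\varepsilon^2/2)+2\Lambda\le-L^{3/4}/4+O(L^{5/8}).
\]
Derivatives obey \eqref{eq:truncate} up to powers of $\tau$ for $|z|\le1+L^{-1/4}$. Truncation errors are thus smaller than every power of $\tau$ in all that follows.

\paragraph{The kernel.}
The addition theorem reads $\sum_iu_{l,i}(x)u_{l,i}(y)=\frac{2l+1}{l}Z_l(x,y)$, where $Z_l=|x|^l|y|^lP_l(x\cdot y/|x||y|)$. By Laplace's integrals for $P_l$ and $P_l^1$ \cite[Ch.~15]{WW}, at $y=\rho e_3$ we have
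\[
q\cdot\nabla_yZ_l=\rho^{l-1}\big\langle z^l\,(lq_3-i(l+1)\,\omega\cdot q')\big\rangle .
\]
Taking the gradient in $x$, we find that
\begin{gather}
\|\MM_l(q\delta_y)\|^2=(2l+1)\rho^{2l-2}\big(lq_3^2+\tfrac{l+1}2|q'|^2\big),\label{eq:energy}\\
\CC_x^T\CC_yq=\big\langle\zeta\,\big(E_0(\tau\rho z)\,q_3-iE_1(\tau\rho z)\,\omega\cdot q'\big)\big\rangle,\label{eq:kernel}
\end{gather}
where $E_0(t)=[e^t]$ and $E_1(t)=[e^t+(e^t-1)/t]$. After multiplication by $e^{-\tau\rho^2/2}$, the functions of $z$ in \eqref{eq:kernel} are covered by \eqref{eq:truncate}.

In particular, $\GG(x)^2$ has the radial eigenvalue $E_0(\tau|x|^2)$ and the tangential eigenvalue $E_1(\tau|x|^2)/2$. Hence $\Sm$ is bounded on $D$, uniformly in $L$. Its derivatives of each fixed order are uniformly bounded for $a/2\le|x|\le1+L^{-1/4}$, and $\Sm(y)\to\Sm_0=\diag(\sqrt2,\sqrt2,1)$. In scaled coordinates, $\Sm\to\Sm_0$ with all derivatives on bounded sets.

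\paragraph{Beams.}
A \emph{profile} is a finite sum $\Psi(T,\omega)=\sum\psi(T)g(\omega)$, where the $g$ are smooth and each $\psi$ has a smooth Fourier transform supported in $[-1,1]$. Thus $\psi$ and its derivatives are $O((1+|Z|)^{-k}e^{|\im Z|})$ on $\mathbb C$, for every $k$. We define the \emph{beam} $v_{y,\Psi}\in V$ and its limit form by
\begin{align*}
v_{y,\Psi}(x)&=e^{-\tau|x|^2/2}\re\big\langle\zeta\,\big[e^{\tau z^2/2}\Psi(\Lambda(z-\rho),\omega)\big]\big\rangle,\\
v^0_\Psi(\xi)&=\re\big\langle\zeta\,e^{i\omega\cdot X}\Psi(T,\omega)\big\rangle .
\end{align*}
Give $L^2(S^1;\mathbb C)$ the real inner product $\re\langle f\bar g\rangle$. Then
\[
U_Xp=e^{-i\omega\cdot X}\big(p_3-i\sqrt2\,\omega\cdot p'\big)
\]
is an isometry from $\R^3$ into this space, and $\Sm_0v_\Psi^0=U_X^*\Psi(T,\cdot)$. For $X\ne0$ the function $e^{i\omega\cdot X}$ is not a quotient of trigonometric polynomials. Therefore
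\begin{equation}\label{eq:strict}
|U_X^*U_0p|<1\qquad\mbox{for }X\neq0,\ |p|=1 .
\end{equation}

The \emph{tube} of $y$ is the set where $x_3\ge a/2$ and $|x'|\le10\sqrt{(\log\tau)/\tau}$. With $\gamma=(1-\theta^2)/8$, put
\[
H_y(x)=\tau^{-3}+\mathbf 1_{\rm tube}(x)\,(1+|T|)^{-2}\big((1+|X|)^{-1/2}+\tau^{-\gamma}\big).
\]

\begin{lemma}\label{lem:beam}
The following hold as $L\to\infty$, uniformly for $y\in D_a$ and for $\Psi$ in a bounded subset of a fixed finite-dimensional space of profiles.
\begin{enumerate}
\item[(a)] In the scaled coordinates at $y$, $v_{y,\Psi}\to v^0_\Psi$ with all derivatives on bounded sets.
\item[(b)] $|v_{y,\Psi}|\le KH_y$ on $D$. If $\tilde\xi$ are the scaled coordinates at any $\tilde y\in D_a$, then on $|\tilde\xi|\le1$ the $\tilde\xi$-derivatives of $v_{y,\Psi}$ of order at most six are also bounded by $KH_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to the truncation error,
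\begin{equation}\label{eq:beam}
v_{y,\Psi}(x)=\re\big\langle\zeta\,e^{i\tau x_3s}\,e^{-\tau(|x'|^2+s^2)/2}\,\Psi(T+i\Lambda s,\omega)\big\rangle .
\end{equation}
For bounded $\xi$ we have $\tau x_3s\to\omega\cdot X$, $\tau|x'|^2\to0$ and $\Lambda s\to0$, with all derivatives. This proves (a).

For every $k$, the integrand is $O\big((1+|T|)^{-k}e^{-\tau|x'|^2/2}\tau^{1/2}\big)$, and each scaled derivative costs at most a factor $K\tau^{1/2}$. Outside the tube, either $|T|\ge a\Lambda/2$ or $e^{-\tau|x'|^2/2}\le\tau^{-50}$. This gives (b) there.

If $x$ is in the tube and $|\tilde\xi|\le1$, the angle between $y$ and $\tilde y$ is $O(\Lambda/\tau)$. A $\tilde\xi$-derivative is then taken along a vector $w$ with $|w'|\le K/\tau$ and $|w_3|\le K/\Lambda$. Such derivatives of the exponents in \eqref{eq:beam}, and of $T+i\Lambda s$, are bounded trigonometric polynomials in $\omega$ of degree at most two. So within the tube, the beam and the derivatives in question have the form $\re\langle e^{i\tau x_3s}f(\omega)\rangle$ with
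\[
\|f\|_{C^1}\le K(1+|T|)^{-2}(1+\Lambda|x'|)^2\max_{|s|\le|x'|}e^{-\tau s^2+\Lambda|s|}.
\]
By van der Corput's lemma \cite[Ch.~VIII]{Stein}, the mean is at most $K(1+\tau x_3|x'|)^{-1/2}\|f\|_{C^1}$. If $\Lambda|x'|\le1$, this is at most $K(1+|T|)^{-2}(1+|X|)^{-1/2}$. Otherwise $\tau x_3|x'|\ge\tau^{1/2-o(1)}$, while $\Lambda|x'|\le10\log\tau$ and the maximum is at most $e^{\Lambda^2/(4\tau)}=\tau^{\theta^2/4}$. The bound is then $(1+|T|)^{-2}\tau^{(\theta^2-1)/4+o(1)}$.
\end{proof}

The last step explains the logarithm. The side lobes of a beam are damped by about $\tau^{-1/4}$, and this pays for oscillation along the ray at any frequency with $\theta<1$. Lemma \ref{lem:three} rules out $\theta>1$.

Next, for $|p|=1$ let
\[
\eta_{y,p}(x)=\GG(x)^{-1}\CC_x^T\CC_y\GG(y)^{-1}p .
\]
Then $\Sm^{-1}\eta_{y,p}\in V$, $\eta_{y,p}(y)=p$ and $|\eta_{y,p}|\le1$. This is the dual form of the single-source theorem in \cite{ENSgroup}. For nearly radial $p$ the peak is very flat, because a small shift of such a dipole resembles a tilt. We need a bound that is uniform in $p$.

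\begin{lemma}\label{lem:single}
Uniformly for $y\in D_a$ and $|p|=1$, we have $\eta_{y,p}\to U_X^*U_0p$ with all derivatives on bounded sets of $\xi$. There is $\varepsilon_0\in(0,1)$ such that, for large $L$,
\[
|\eta_{y,p}|\le1-k_0|X|^6\qquad\mbox{for }|\xi|\le\varepsilon_0 .
\]
\end{lemma}

\begin{proof}
The convergence follows from \eqref{eq:kernel}, since
\[
e^{\tau\rho z-\tau|x|^2/2-\tau\rho^2/2}=e^{i\omega\cdot X-\tau|x-y|^2/2}
\]
and $\tau/\Lambda^2\to0$. For the inequality, put $q=\GG(y)^{-1}p$. Then $\|\CC_yq\|=1$ and
\begin{equation}\label{eq:distance}
1-|\eta_{y,p}(x)|^2=\min_{\tilde q}\sum_l\beta_l^2\,\|\MM_l(q\delta_y-\tilde q\delta_x)\|^2 .
\end{equation}
Let $X\neq0$ and $a^2\tau/2\le l\le L$. Rotate the frame so that $lx'/x_3=(t,0)$ with $t>0$. Then $t$ is comparable to $|X|$.

For a trigonometric polynomial $g$ of degree at most three, consider the homogeneous harmonic polynomial $u=\re\langle z^lg(\omega)\rangle$. By Laplace's integral for $P_l^k$, the mean square of $\langle z^le^{ik\varphi}\rangle$ on the unit sphere is $l!^2/((l+k)!\,(l-k)!\,(2l+1))\le1/(2l+1)$. The coefficient vector of $u$ in the basis $u_{l,i}$ thus has length at most $K\|g\|$.

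As $l\to\infty$, the function $f(Y)=u(Y/l,1)$ tends to $\re\langle e^{i\omega\cdot Y}g\rangle$, locally with all derivatives. Take the four Newton divided differences of $f(\cdot,0)$ at the nodes $0,0,t,t$ and the two of $\partial_2f(\cdot,0)$ at $0,t$. As $l\to\infty$ and $t\to0$, they tend to the inner products of $g$ with nonzero multiples of
\[
1,\quad\omega_1,\quad\omega_1^2,\quad\omega_1^3,\quad\omega_2,\quad\omega_1\omega_2 ,
\]
and these functions are linearly independent on the circle. For large $l$ and small $t$ we can therefore choose $g$ with $\|g\|\le Kt^{-3}|q|$ such that $(\nabla f,f)$ equals $q$ at the origin and vanishes at $(t,0)$. By homogeneity, $\nabla u(y)=l\rho^{l-1}q$ and $\nabla u(x)=0$. Testing with $u$ and using \eqref{eq:energy}, we obtain
\[
\|\MM_l(q\delta_y-\tilde q\delta_x)\|\ge k_0t^3\,l\rho^{l-1}|q|\ge k_0|X|^3\,\|\MM_l(q\delta_y)\| .
\]
By \eqref{eq:filter}, \eqref{eq:energy} and Chebyshev's inequality for the Poisson law with mean $\tau\rho^2\ge a^2\tau$, these degrees carry at least half of $\|\CC_yq\|^2$. Now \eqref{eq:distance} gives the result.
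\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}(i)]
Take $\theta=1/2$ and assume that $|y_i-y_j|\ge\Delta/\Lambda$, where the constant $\Delta>4$ will be chosen last. No other constant depends on it. We write $\epsilon=\Delta^{-2}+o(1)$. The plan is to add one beam per dipole, and to make the sum agree with $\eta_{y_j,p_j}$ to fifth order at each $y_j$.

\emph{Step 1: overlap.} Fix $x$, and let $(X_j,T_j)$ be its scaled coordinates at $y_j$. Call $y_j$ \emph{aligned} with $x$ if $x$ lies in its tube, within $\tau^{-3/4}$ of the axis. In that case
\[
y_j=x-\frac{T_j}{\Lambda}\frac{x}{|x|}+O(\tau^{-3/4}),
\]
so the $T_j$ of aligned dipoles are $\Delta/2$-separated. At most one of them has $|T_j|<\Delta/4$, and we call it \emph{close} to $x$. The others satisfy $\sum(1+|T_j|)^{-2}\le K\Delta^{-2}$.

If $x$ is in the tube of a dipole that is not aligned, then $(1+|X_j|)^{-1/2}\le K\tau^{-\gamma}$, and the formula above holds with error $O(\Lambda/\tau)$. By separation, $O(\log^3\tau)$ such dipoles have $T_j$ in a given unit interval. Finally, $n\le K\Lambda^3$. Altogether,
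\begin{equation}\label{eq:overlap}
\sum_{y_j\ {\rm not\ close\ to}\ x}H_{y_j}(x)=O(\epsilon).
\end{equation}

\emph{Step 2: jets.} Let $\partial=\partial_{X_1}-i\partial_{X_2}$, and let $J_yv$ be the list of the values at $\xi=0$ of
\[
\partial_T^kv_3\quad(k\le5),\qquad\partial_T^k\partial^j(v_1-iv_2)\quad(k+j\le5).
\]
We claim that $v\in V$ and $J_yv=0$ imply that all derivatives of $v$ up to order five vanish at $y$. Indeed, $\partial^je^{-\tau|x|^2/2}$ vanishes on the axis for $j\ge1$. So $J_yv=0$ gives $\partial_T^k\partial^ju(y)=0$ for $1\le k+j\le6$. The conjugate derivatives vanish as well, and $\partial\bar\partial u$ is a multiple of $\partial_T^2u$ by harmonicity. This proves the claim.

If $\Psi=\psi g$ with $\psi$ real and $g(-\omega)=\overline{g(\omega)}$, the entries of $Jv^0_\Psi$ are
\[
\psi^{(k)}(0)\langle g\rangle\quad\mbox{and}\quad\psi^{(k)}(0)\big\langle(ie^{-i\varphi})^{j+1}g\big\rangle .
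\]
Sums of such profiles produce arbitrary lists. We fix a finite-dimensional real space $\mathcal P$ of profiles on which $\Psi\mapsto Jv^0_\Psi$ is a bijection.

\emph{Step 3: interpolation.} Let $\chi$ be the square of the Fourier transform of a smooth even probability density supported in $[-\frac16,\frac16]$. Then $\chi(0)=1$, $\chi''(0)<0$, and $0\le\chi<1$ away from $0$. The function $\psi=1-(1-\chi)^3$ is admissible in a profile, and $1-\psi$ is comparable to $T^6$ for $|T|\le1$. Put
\[
v=\sum_jv_{y_j,\,\psi U_0p_j+\Psi_j},\qquad\Psi_j\in\mathcal P,
\]
and require $J_{y_j}v=J_{y_j}(\Sm^{-1}\eta_{y_j,p_j})$ for all $j$. By Lemma \ref{lem:beam} and \eqref{eq:overlap}, the matrix of this linear system is within $O(\epsilon)$, in the maximum norm, of a block diagonal matrix with one fixed invertible block. It is thus invertible for small $\epsilon$, which also shows that arbitrary values $v(y_j)$ can be prescribed. The right-hand side is $O(\epsilon)$, by Lemma \ref{lem:single} and since $\psi=1+O(T^6)$. Hence $\Psi_j=O(\epsilon)$, and $\eta=\Sm v$ satisfies $\eta(y_j)=p_j$.

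\emph{Step 4: the bound.} In the scaled coordinates at $y_j$, the field $\eta-\psi(T)\eta_{y_j,p_j}$ is $O(\epsilon)$ in $C^6$ on $|\xi|\le1$. By Step 2, its derivatives up to order five vanish at $0$. Taylor's formula and Lemma \ref{lem:single} give, for small $\epsilon$,
\[
|\eta|\le\psi(T)\big(1-k_0|X|^6\big)+K\epsilon|\xi|^6<1,\qquad0<|\xi|\le\varepsilon_0 .
\]
Now let $x\in D$ lie outside these neighborhoods. If no dipole is close to $x$, then $|\eta(x)|=O(\epsilon)$. If $y_j$ is close, then $|\eta|\le|\Sm v_{y_j,\psi U_0p_j}|+O(\epsilon)$. By Lemma \ref{lem:beam}(b), the first term is at most $1/2$ when $|\xi|$ exceeds a fixed radius. Between $\varepsilon_0$ and that radius, it tends uniformly to $\psi(T)|U_X^*U_0p_j|$, which is at most $1-k_0$ by \eqref{eq:strict} and compactness. Choosing first $\Delta$ and then $L$ large, we obtain \eqref{eq:certificate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}(ii)]
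Fix $\theta<1$ with $\theta c>\pi$. It suffices to show that every sequence of admissible pairs with $L\to\infty$ has a subsequence that is eventually recovered. We may assume that the $p_j$ converge in the local frames. By the orientation condition, their limits $\bar p_j$ have $\bar p_j'\neq0$.

We begin with an observation on unit vectors $p$ with $p'\ne0$. The quantity $1-|U_X^*U_0p|^2$ is the squared distance from $e^{i\omega\cdot X}U_0p$ to the range of $U_0$. This range contains only harmonics of order at most one, whereas $i(\omega\cdot X)U_0p$ has a nonzero second harmonic for every $X\ne0$. Two facts follow.
\begin{enumerate}
\item[(A)] The maximum of $|U_X^*U_0p|$ at $X=0$ has a negative definite Hessian.
\item[(B)] For $\eta^0=U_X^*\Psi(T,\cdot)$, the six functionals $\eta^0(0)$ and $\nabla_\xi(p\cdot\eta^0)(0)$ of $\Psi$ are linearly independent. They depend only on $\Psi(0,\cdot)$ and $\partial_T\Psi(0,\cdot)$.
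\end{enumerate}
We will impose the twelve conditions
\begin{equation}\label{eq:twelve}
\eta(y_j)=p_j,\qquad\nabla_\xi(p_j\cdot\eta)(y_j)=0,\qquad j=1,2,
\end{equation}
which make each $y_j$ a critical point of $|\eta|^2$ with value $1$.

A point has bounded scaled coordinates at $y$ exactly when the radii differ by $O(1/\Lambda)$ and the directions by $O(1/\tau)$. This relation is symmetric and transitive. Along a subsequence, one of two cases occurs.

\emph{Case 1: the scaled coordinates of $y_2$ at $y_1$ converge to $(X_2,T_2)$.} Then $|T_2|\ge\theta c>\pi$. We use the frame at $y_1$ for both dipoles. With $\chi$ as above, put
\[
\chi_1(T)=\chi(\varepsilon T)\cos^2\frac{\pi T}{2T_2},\qquad\chi_2(T)=\chi(\varepsilon(T-T_2))\sin^2\frac{\pi T}{2T_2},
\]
where $\varepsilon>0$ is fixed with $\pi/|T_2|+\varepsilon\le1$. Then $\Psi=\chi_1U_0\bar p_1+\chi_2U_{X_2}\bar p_2$ is a profile, and $\eta^0=U_X^*\Psi$ satisfies
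\[
|\eta^0|\le\chi_1(T)\,|U_X^*U_0\bar p_1|+\chi_2(T)\,|U_{X-X_2}^*U_0\bar p_2| .
\]
The sum $\chi_1+\chi_2$ is less than $1$ except for nondegenerate maxima at $0$ and $T_2$. By \eqref{eq:strict} and (A), $|\eta^0|<1$ except at $(0,0)$ and $(X_2,T_2)$. At these points $\eta^0$ equals $\bar p_1$ and $\bar p_2$, and $|\eta^0|^2$ has a negative definite Hessian.

By Lemma \ref{lem:beam}(a), $\Sm v_{y_1,\Psi}$ satisfies \eqref{eq:twelve} up to $o(1)$. The twelve limiting functionals are independent by (B), since the value and $T$-derivative of a profile can be prescribed separately at $0$ and $T_2$. A correction of size $o(1)$ from a fixed finite-dimensional space of profiles therefore makes \eqref{eq:twelve} exact. The corrected $\eta$ tends to $\eta^0$ in $C^2$ on bounded sets, and $|\eta|\le1/2$ outside a fixed bounded set by Lemma \ref{lem:beam}(b). This gives \eqref{eq:certificate}.

\emph{Case 2: these coordinates tend to infinity.} Then $\min(H_{y_1},H_{y_2})\to0$ uniformly on $D$, and each $H_{y_j}$ tends to zero on bounded scaled neighborhoods of the other dipole. Take $v=\sum_jv_{y_j,\chi U_0\bar p_j}$. Near $y_j$ the field $\Sm v$ tends to $\chi(T)U_X^*U_0\bar p_j$, uniformly on bounded sets and in $C^2$ on $|\xi|\le1$. The length of this limit has a unique maximum, which is nondegenerate. We correct by (B) and conclude as in Case 1.

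In both cases the twelve functionals in \eqref{eq:twelve} are independent on $V$ for large $L$, so arbitrary values at $y_1,y_2$ can be prescribed.
\end{proof}

\subsection{Group Lasso}

The certificate also controls the regularized problem, by the standard Bregman distance argument \cite{BO,BP}.

\begin{corollary}
Under the assumptions of either part of Theorem \ref{thm:optimal}, fix $L$ and $\mu^*$. Let $\|\BB(\bb_\alpha-\AAA\mu^*)\|\le\alpha$, and let $\mu_\alpha$ minimize
\[
\tfrac12\|\CC\mu-\BB\bb_\alpha\|^2+\alpha R_N(\mu).
\]
Then $\mu_\alpha\to\mu^*$ in the weak-$*$ sense as $\alpha\to0$. If the minimization is restricted to a fixed finite grid containing the $y_j$, then the total variation of $\mu_\alpha-\mu^*$ is $O(\alpha)$, with a constant depending on $L$, $\mu^*$ and the grid.
\end{corollary}

\begin{proof}
Write the certificate as $\nabla u(x)=\CC_x^T\mathbf c$, and put $\mathcal D(\mu)=R_N(\mu)-\mathbf c\cdot\CC\mu$. This is at least a positive multiple of $\int(1-|\eta|)\,d|\mu|$, and $\mathcal D(\mu^*)=0$. Comparing $\mu_\alpha$ with $\mu^*$ gives
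\[
\tfrac12\|\CC\mu_\alpha-\BB\bb_\alpha\|^2+\alpha\mathcal D(\mu_\alpha)\le\tfrac12\alpha^2+\alpha\|\mathbf c\|\,\|\CC(\mu_\alpha-\mu^*)\| .
\]
Hence $\|\CC(\mu_\alpha-\mu^*)\|$ and $\mathcal D(\mu_\alpha)$ are $O(\alpha)$. The $\mu_\alpha$ are thus bounded, and every weak-$*$ cluster point solves \eqref{eq:pursuit}. On a grid, the mass away from the $y_j$ is $O(\alpha)$ by \eqref{eq:certificate}. The same then holds for the error at the $y_j$, because $\CC$ is injective on sources supported there.
\end{proof}

\section{Comparison with the identity and the pseudoinverse}\label{sec:compare}

The fields $\nabla u_{l,i}$ are orthogonal in $L^2(D)$ and have equal norms. Up to a common factor, the $|d_l|$ are therefore the singular values of $\AAA$ on $L^2(D)$, and $\|\AAA^\dagger\AAA\mu\|=\|\MM\mu\|$. Suppose that $|d_l|$ decreases, as in a homogeneous head of radius $R$, where $d_l^2$ is proportional to $R^{-2l}/l$. Then the two choices tested in \cite{ENSgroup} are filters with $\beta_l\le\beta_1$. The identity has $\beta_l=|d_l|$. The pseudoinverse, truncated after a complete degree, has $\beta_l=1$ up to that degree and $\beta_l=0$ beyond it.

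\begin{proposition}\label{prop:pinv}
Let $\beta_1>0$ and $0\le\beta_l\le\beta_1$, and let $N(x,q)=\|\CC_xq\|$. For every finite $L$, every $q\ne0$ and every $y$ with $0<|y|\le1/5$, the source $\mu^*=q\delta_y-q\delta_{-y}$ does not solve \eqref{eq:pursuit}.
\end{proposition}

\begin{proof}
Normalize so that $\beta_1=|q|=1$. By \eqref{eq:energy}, $N(x,q)\ge\sqrt3$ everywhere, and for $|x|=1/2$
\[
N(x,q)^2\le\sum_{l\ge1}l(2l+1)4^{1-l}=208/27 .
\]
If $\mu^*$ were a solution, the Hahn--Banach argument of Lemma \ref{lem:scalar} would give a harmonic polynomial $h=q\cdot\nabla u$ with $|h|\le N(\cdot,q)$ and $h(y)-h(-y)\ge2\sqrt3$. For the ball of radius $1/2$, and with $r=2|y|$, the Poisson kernels at $y$ and $-y$ are at $L^1$ distance
\[
\frac2r\Big(1-\frac{1-r^2}{\sqrt{1+r^2}}\Big)\le3r\le\frac65 .
\]
Hence $h(y)-h(-y)\le\frac65\sqrt{208/27}<3.34<2\sqrt3$, a contradiction.
\end{proof}

For a brain of radius $8$ cm, these weightings thus fail on two dipoles $3.2$ cm apart, even with exact data and arbitrarily many channels. Theorem \ref{thm:optimal}(i), with $a=1/5$, shows that the Poisson filter recovers the same sources once $L$ is large.

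\section{Conclusion}

For several dipoles in a volume, the weighting operator decides whether the resolution tends to zero as channels are added. In the multipole model, the identity and the truncated pseudoinverse have a resolution floor, whereas the Poisson filter attains the best possible order $(L\log L)^{-1/2}$ away from the center. For pairs that are not nearly radial, its constant $\pi$ is optimal as the excluded central ball shrinks.

These results are asymptotic, and they do not cover present electrode counts or the single-source experiments of \cite{ENSgroup}. The filter \eqref{eq:filter} also amplifies high degrees exponentially, so noise will restrict the usable $L$. Theorem \ref{thm:range} shows that every weighting with comparable resolution has an exponentially large range. The sharp constants for radial moments and for many dipoles remain open, as does the best $\BB$ for a given set of point electrodes and a given noise level.

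\end{document}
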